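\documentclass[a4paper]{elsart}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sK}{\mathcal{K}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\begin{frontmatter}

\title{Continuous matching of contracting modes: what survives without a common matrix measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A continuous piecewise smooth system is contracting if all its modes are contracting with respect to one matrix measure. We determine which systems can be approximated when each mode is allowed its own measure. An autonomous $C^1$ vector field on a box in $\R^n$ is a uniform limit of continuous piecewise affine fields with contracting modes if and only if the characteristic polynomial of its Jacobian has nonnegative coefficients at every point. The same condition describes the $C^1$ fields that are uniform limits of fields satisfying the Markus--Yamabe hypothesis. Its necessity requires no bound on the derivatives of the approximating fields. We also prove that a smooth field on $\R^n$ for which these coefficients are positive, and whose Jacobian is Hurwitz at the equilibria, is smoothly conjugate to a field whose Jacobian is Hurwitz everywhere. The conjugacy can be taken arbitrarily $C^1$-close to the identity. Applications include a sharp sector for the instabilities that stable modes can produce and a discrete-time counterpart of the characterization.
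\end{abstract}

\end{frontmatter}

\section{Introduction}

A piecewise smooth model is assembled from simple vector fields, its modes, and one would like to infer the behavior of the model from that of the modes. Contraction theory \cite{LS98} offers a way to do so. Di Bernardo, Liuzza and Russo \cite{DLR} proved that if the modes match continuously, and one matrix measure is uniformly negative on all their Jacobians, then trajectories converge exponentially towards each other. Their work was motivated by a conjecture, which they trace to \cite{LS00}, that contraction of the individual modes should suffice for suitable classes of systems. Related criteria are available for piecewise affine systems \cite{PPWN}, for Filippov systems \cite{FHD}, and for time-dependent switching with several norms \cite{LD}.

Much less is known when the matching is continuous but each mode has its own measure. Two stable linear modes matched along a line give a globally stable planar system \cite{FPRT}, while in dimension three the matching can be unstable \cite{CFPT,LZ}. The smooth version of the question is the problem of Markus and Yamabe \cite{MY}, in which the Jacobian is assumed Hurwitz at each point. An equilibrium is then globally attracting in the plane \cite{Fe,Gl,Gu}, but not in higher dimension \cite{Ba,CEGHM}. Periodic orbits were found in dimension four in \cite{BL}, and recently in dimension three in \cite{CR}.

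These examples show that contraction of each mode does not imply convergence. They leave open what it does imply. We answer this question for approximation of autonomous $C^1$ fields, in every dimension. Write
\begin{equation}\label{eq:coeff}
\det\big(sI-Df(x)\big)=s^n+a_1(x)s^{n-1}+\dots+a_n(x).
\end{equation}
Positivity of $a_1,\dots,a_n$ is the elementary necessary condition for stability that goes back to Stodola. We prove the following.
\begin{itemize}
\item A $C^1$ field on a box is a uniform limit of continuous matchings of contracting affine modes if and only if $a_1,\dots,a_n\ge0$ on the box (Theorem \ref{thm:main}). The number of modes is finite, but it may grow as the error decreases.
\item If $f$ is smooth on $\R^n$, all the $a_j$ are positive everywhere, and $Df$ is Hurwitz at the equilibria, then $f$ satisfies the Markus--Yamabe hypothesis in coordinates arbitrarily $C^1$-close to the original ones (Theorem \ref{thm:conj}).
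\end{itemize}
Thus all $n$ sign conditions survive uniform limits, and the remaining Routh--Hurwitz inequalities do not. Once the signs hold, imposing those inequalities away from the equilibria places no further restriction on the flow, up to smooth conjugacy. The signs alone are equivalent to stability exactly when $n\le 2$, which is the range in which the Markus--Yamabe conjecture holds. To our knowledge, neither the characterization nor the conjugacy theorem has appeared before.

As for the method, the Jacobians of two adjacent modes differ by a matrix of rank one. The characteristic polynomial is affine in such directions, and pole placement lets us move it freely along them. This suggests replacing the set of stable polynomials by its convex hull. We justify the replacement by convex integration, a technique due to Gromov \cite{Gr}; see \cite{MS} for its use with rank-one connections. The difficulty is that no single direction serves at all points, and at some matrices no direction places all the poles. We overcome it with a separation lemma, similar in spirit to holonomic approximation \cite{EM}, and an induction on geometric multiplicities. Necessity is related to the weak continuity of minors \cite{Ball}, with a sign condition taking the place of derivative bounds, as it does for Hessian measures \cite{TW}. A relative of our construction in the time domain is vibrational control \cite{Me}, where the trace is the only obstruction for nonderogatory matrices.

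\section{Mathematical Preliminaries}

We write $\abs{\cdot}$ for the Euclidean norm, $\norm{\cdot}$ for the induced matrix norm, and $\norm{u}_{C^1}=\sup\abs{u}+\sup\norm{Du}$. Smooth means $C^\infty$. A \emph{box} is a product of $n$ compact intervals of positive length. A \emph{loop} is a smooth $1$-periodic function of $\theta\in\R$. The characteristic polynomial of a real $n\times n$ matrix $A$ is $\chi_A(s)=\det(sI-A)$.

Any vector norm defines a matrix measure $\mu(A)$, the right derivative at $t=0$ of the corresponding operator norm of $I+tA$. The real part of every eigenvalue of $A$ is at most $\mu(A)$. Conversely, by the Lyapunov equation, a Hurwitz matrix has negative measure for some weighted Euclidean norm.

\subsection{Continuous matchings}

\begin{definition}
A \emph{continuous matching} on a box $Q$ is a continuous field $g:Q\to\R^n$ for which $Q$ is a finite union of $n$-dimensional simplices, on each of which $g$ equals an affine \emph{mode} $A_ix+b_i$. A mode is \emph{contracting} if $\mu_i(A_i)<0$ for some measure $\mu_i$, that is, if $A_i$ is Hurwitz.
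\end{definition}

We use affine modes because they make the sufficiency statement strongest. The necessity statement concerns all locally Lipschitz fields, so it also covers continuous piecewise smooth systems with nonlinear modes.

\subsection{Eigenvalue regions}

\begin{definition}
A \emph{region} is an open set $\Lambda\subset\mathbb C$, symmetric about the real axis and star-shaped with respect to a real point $z_0\in\Lambda$. We denote by $\sP_\Lambda$ the set of real monic polynomials of degree $n$ with all roots in $\Lambda$, and set
\[
\sH_\Lambda=\{A:\chi_A\in\sP_\Lambda\},\qquad
\sS_\Lambda=\{A:\chi_A\in\conv\sP_\Lambda\}.
\]
\end{definition}

Examples are the half-planes $\{\operatorname{Re}z<c\}$, the unit disc, and the sectors
\[
\Lambda_\alpha=\{z\ne0:\abs{\arg(-z)}<\alpha\},\qquad 0<\alpha\le\pi/2 .
\]
We identify monic polynomials with points of $\R^n$. The set $\sP_\Lambda$ is open. It is path connected, since all roots can be moved radially to $z_0$. Hence $\sH_\Lambda$ and $\sS_\Lambda$ are open as well. Put
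\[
T_tA=z_0I+t(A-z_0I),\qquad 0\le t\le1 .
\]
For $t>0$ we have $\chi_{T_tA}(s)=t^n\chi_A(z_0+(s-z_0)/t)$. This operation on polynomials is affine and preserves $\sP_\Lambda$. Also $T_0A=z_0I\in\sH_\Lambda$. So each $T_t$ maps $\sH_\Lambda$ into itself and $\sS_\Lambda$ into itself.

The following elementary fact is familiar for Hurwitz polynomials; see \cite{FM} for its discrete-time analogue.

\begin{lem}\label{lem:hull}
For $0<\alpha\le\pi/2$, the set $\conv\sP_{\Lambda_\alpha}$ consists of the monic polynomials of degree $n$ whose coefficients are all positive.
\end{lem}

{\bf Proof.} Hurwitz polynomials have positive coefficients, which gives one inclusion. For $L>0$, the closure of $\sP_{\Lambda_\alpha}$ contains $s^n$ and $s^{n-k}(s+L)^k$. For $t\ge0$ and $1\le k\le n$,
\[
(1-tL^{-k})s^n+tL^{-k}s^{n-k}(s+L)^k\longrightarrow s^n+ts^{n-k}\qquad(L\to\infty).
\]
The closed convex hull therefore contains the nonnegative orthant. An open convex set is the interior of its closure, and the claim follows. \qed

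\section{Contraction with a common measure: a brief overview}

For comparison, we recall the result of \cite{DLR} in the autonomous, piecewise affine case.

\begin{thm}[\cite{DLR}]\label{thm:DLR}
Let $g$ be a continuous matching on a forward invariant box. Suppose that one matrix measure satisfies $\mu(A_i)\le-c<0$ for all modes. Then the distance between any two trajectories, in the norm defining $\mu$, is at most $e^{-ct}$ times its initial value.
\end{thm}

For fixed $\mu$ and $c$, this hypothesis passes to $C^1$ fields obtained as uniform limits. Indeed, $\{A:\mu(A)\le-c\}$ is closed and convex, so it contains the Jacobians of all mollifications of $g$, and these converge when $g$ converges uniformly. Fine switching therefore produces nothing new under a common measure. We now let the measure depend on the mode.

\section{Limits of Continuous Matchings}

Our main result is the following.

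\begin{thm}\label{thm:main}
Let $f$ be a $C^1$ vector field on a neighborhood of a box $Q\subset\R^n$. The following are equivalent:
\begin{enumerate}
\item[(a)] the coefficients $a_1,\dots,a_n$ in (\ref{eq:coeff}) are nonnegative on $Q$;
\item[(b)] $f$ is a uniform limit on $Q$ of continuous matchings of contracting modes;
\item[(c)] $f$ is a uniform limit on $Q$ of smooth fields whose Jacobians are Hurwitz at every point of $Q$;
\item[(d)] $f$ is a uniform limit on $Q$ of Lipschitz fields whose Jacobians are Hurwitz almost everywhere, with no common bound on their Lipschitz constants required.
\end{enumerate}
In (b) and (c), all eigenvalues can be placed in any prescribed sector $\Lambda_\alpha$. If the $a_j$ are positive on $Q$, the Jacobians in (b) and (c) can be taken in a compact set of Hurwitz matrices that does not depend on the approximation error.
\end{thm}

In the last case, finitely many Euclidean norms and one contraction rate serve for all modes of all the approximations. We treat necessity and sufficiency separately, for general regions, and then combine them.

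\subsection{Necessity}

\begin{thm}\label{thm:rigid}
Let $\Lambda$ be a region such that $\Lambda\cap\R$ is bounded above. Let $f_k$ be locally Lipschitz fields on an open set $\Omega$, with $Df_k\in\sH_\Lambda$ almost everywhere, and suppose that $f_k\to f$ locally uniformly. If $f$ is differentiable at $x_0\in\Omega$, then
\[
\chi_{Df(x_0)}\in\overline{\conv}\,\sP_\Lambda .
\]
\end{thm}

{\bf Proof.} Put $A=Df(x_0)$ and $B=\{\abs y\le3\}$. Choose $k_j$ growing so fast that
\[
g_j(y)=j\big(f_{k_j}(x_0+y/j)-f(x_0)\big)\longrightarrow Ay
\]
uniformly on $B$. For large $j$, the map $g_j$ is Lipschitz on $B$ and $Dg_j\in\sH_\Lambda$ almost everywhere. Fix a continuous $\psi\ge0$ with integral one, supported in the unit ball. The averaged polynomials
\[
p_j(s)=\int\psi(y)\,\chi_{Dg_j(y)}(s)\,dy
\]
belong to $\overline{\conv}\,\sP_\Lambda$. We show that $p_j\to\chi_A$.

Fix a real $\lambda$ larger than both $\norm A$ and $\sup(\Lambda\cap\R)$, and define
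\[
u_j(y)=(\lambda I-A)^{-1}\big(\lambda y-g_j(y)\big).
\]
Then $u_j$ converges uniformly on $B$ to the identity, and
\begin{equation}\label{eq:sign}
\det Du_j=\chi_{Dg_j}(\lambda)/\chi_A(\lambda)>0\qquad\text{a.e.}
\end{equation}
We use the degree formula for Lipschitz maps \cite{FG}: if $\varphi$ is continuous, with compact support disjoint from $u(\partial B)$, then
\[
\int_B\varphi(u)\det Du\,dy=\int\varphi(z)\deg(u,B,z)\,dz .
\]
For large $j$, the degree of $u_j$ equals one on $\{\abs z\le5/2\}$. Hence
\begin{equation}\label{eq:degree}
\int_B\varphi(u_j)\det Du_j\,dy=\int\varphi
\end{equation}
for every continuous $\varphi$ supported in that ball.

First take $\varphi\ge0$ equal to one on $\{\abs z\le2\}$. By (\ref{eq:sign}) and (\ref{eq:degree}), the integrals of $\abs{\det Du_j}$ over $\{\abs y\le3/2\}$ are bounded independently of $j$. Next take $\varphi=\psi$. The difference $\psi(u_j)-\psi$ tends to zero uniformly and, for large $j$, vanishes where $\abs y>3/2$. It follows that $\int\psi\det Du_j\to1$, that is, $p_j(\lambda)\to\chi_A(\lambda)$.

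This holds for every sufficiently large $\lambda$. Polynomials of degree $n$ that converge at $n+1$ points converge coefficientwise, so $p_j\to\chi_A$. \qed

\subsection{Sufficiency}

\begin{thm}\label{thm:flex}
Let $\Lambda$ be a region, and let $f$ be a $C^1$ field on a neighborhood of a box $Q$, with $Df(Q)\subset\sS_\Lambda$. There is a compact set $\sK\subset\sH_\Lambda$ such that $f$ is a uniform limit on $Q$ of smooth fields, and also of continuous matchings, whose Jacobians on $Q$ lie in $\sK$.
\end{thm}

The proof needs three lemmas and a proposition. We fix $\Lambda$ and omit it from the notation. For $0\le m\le n$, let
\[
\sS_m=\sH\cup\{A\in\sS:\ \dim_{\mathbb C}\ker(A-\lambda I)\le m\ \text{ for all }\lambda\in\mathbb C\}.
\]
Then $\sH=\sS_0\subset\sS_1\subset\dots\subset\sS_n=\sS$. Each $\sS_m$ is open, because having an eigenvalue of geometric multiplicity greater than $m$ is a closed condition. Each $\sS_m$ is also mapped into itself by every $T_t$.

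\begin{lem}[Rank-one loops]\label{lem:loop}
Let $1\le m\le n$ and $A\in\sS_m$. There are $\nu\in\R^n$ and a loop $a$ in $\R^n$ with mean zero such that $A+a(\theta)\nu^T\in\sS_{m-1}$ for all $\theta$.
\end{lem}

{\bf Proof.} If $A\in\sS_{m-1}$, take $a=0$. Otherwise, the largest geometric multiplicity of $A$ is exactly $m$.

Suppose first that $m=1$. Then $A^T$ has a real cyclic vector $\nu$. The affine map
\[
a\longmapsto\chi_{A+a\nu^T}(s)=\chi_A(s)-\nu^T\adj(sI-A)\,a
\]
is injective, since $\nu^T\adj(sI-A)a\equiv0$ implies $\nu^TA^ka=0$ for all $k$. It is therefore a bijection onto the monic polynomials of degree $n$, and it sends $0$ to $\chi_A$. So it suffices to find a loop in $\sP$ with mean $\chi_A$.

We use the standard argument of \cite{Gr}. As $\conv\sP$ is open, $\chi_A$ is interior to the convex hull of finitely many points of $\sP$. Choose a loop in $\sP$ through all of them. Its means with respect to smooth positive probability densities on the circle form a convex set. The closure of this set contains the chosen points, so the set itself contains $\chi_A$. A reparametrization turns the corresponding weighted mean into the ordinary mean.

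Suppose now that $m\ge2$. Choose a real $\nu$ such that $\nu^T$ does not vanish identically on any complex eigenspace of $A$. Assume that, for some real $a$, the matrix $A+a\nu^T$ has an eigenspace $E$ of dimension at least $m$, with eigenvalue $\lambda$. Then
\[
E\cap\ker\nu^T\subset\ker(A-\lambda I)\cap\ker\nu^T .
\]
The left side has dimension at least $m-1\ge1$. Thus $\lambda$ is an eigenvalue of $A$, and by the choice of $\nu$ the right side has dimension at most $m-1$. Both dimensions therefore equal $m-1$. It follows that $\dim\ker(A-\lambda I)=m$ and that $E$ contains a vector $w$ with $\nu^Tw=1$. Consequently $a=-(A-\lambda I)w$ lies in the range of $A-\lambda I$. The real vectors in this range form a subspace of dimension at most $n-m\le n-2$.

All such $a$ therefore lie in finitely many real subspaces of codimension at least two. Choose a plane that meets each of them only at the origin, and let $a(\theta)$ run uniformly around a small circle centered at the origin in this plane. The matrices $A+a(\theta)\nu^T$ stay in the open set $\sS$ and have geometric multiplicities at most $m-1$. \qed

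We will realize these loops through changes of coordinates, so that one construction gives both approximation and conjugacy. Until the end of the proof of Proposition \ref{prop:stage}, let $f$ be a smooth field on $\R^n$.

A \emph{chart} is a smooth map $h:\R^n\to\R^n$ with $\sup\norm{Dh-I}<1/2$. Every chart is a diffeomorphism. The transformed field is $h_*f=(Dh\,f)\circ h^{-1}$, and its Jacobian at $h(x)$ is
\[
J_h(x)=D(Dh\,f)(x)\,Dh(x)^{-1}.
\]
A \emph{perturbation of $h$ in a set $O$} is a chart $h'$ such that $h'-h$ has compact support contained in $O$. Its \emph{size} is $\norm{h'-h}_{C^1}$. Note that $J_{h'}=J_h$ outside $O$.

\begin{lem}[Corrugation]\label{lem:corr}
Let $h$ be a chart and $\nu\in\R^n$, and suppose that $\rho=\nu^TDh\,f$ does not vanish on a compact set $K$. Let $a(x,\theta)\in\R^n$ be smooth, $1$-periodic with mean zero in $\theta$, and zero for $x\notin K$. For every $\eta>0$ there is a perturbation $h'$ of $h$ in $K$, of arbitrarily small size, and a smooth function $\vartheta:\R^n\to\R$ such that
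\[
\norm{J_{h'}(x)-J_h(x)-a(x,\vartheta(x))\nu^T}\le\eta\qquad\text{for all }x .
\]
\end{lem}

{\bf Proof.} Extend $a/\rho$ by zero outside $K$. Let $w(x,\theta)$ be the periodic solution with mean zero of $\partial_\theta^2w=a/\rho$. Put
\[
\vartheta=N\nu^Th,\qquad h'(x)=h(x)+N^{-2}w(x,\vartheta(x)).
\]
As $N\to\infty$, we have $\norm{h'-h}_{C^1}=O(N^{-1})$. Moreover,
\[
Dh'f=Dh\,f+N^{-1}\rho\,\partial_\theta w+N^{-2}(D_xw)f .
\]
Differentiating once more gives
\[
D(Dh'f)=D(Dh\,f)+a(x,\vartheta)\,\nu^TDh+O(N^{-1})
\]
uniformly on $K$. Multiply on the right by $(Dh')^{-1}=(Dh)^{-1}+O(N^{-1})$ and take $N$ large. \qed

Different loops are needed in different places, and they would interfere where their domains overlap. The next lemma removes the overlaps. It creates thin walls between the domains on which the Jacobian is close to $z_0I$, a matrix that needs no correction.

\begin{lem}[Separation]\label{lem:sep}
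Let $h$ be a chart, and let $O$ be a bounded open set with $f\ne0$ on $\overline O$. Let $U_0,\dots,U_p$ be an open cover of $\R^n$ with $\overline{U_i}\subset O$ for $i\ge1$, and let $\delta>0$. There are a perturbation $h'$ of $h$ in $O$, of arbitrarily small size, and smooth functions $\tau_0,\dots,\tau_p:\R^n\to[0,1]$ with pairwise disjoint supports $\supp\tau_i\subset U_i$, such that
\begin{equation}\label{eq:sep}
\norm{J_{h'}(x)-T_{\tau(x)}J_h(x)}<\delta\quad\text{for all }x,\qquad\tau=\tau_0+\dots+\tau_p .
\end{equation}
\end{lem}

{\bf Proof.} Write $\Sigma(x)=\{T_tJ_h(x):0\le t\le1\}$ and $K=\overline{U_1}\cup\dots\cup\overline{U_p}$. Fix nonnegative loops $b_0,\dots,b_p$ with mean one and pairwise disjoint supports. Let $\beta\ge1$ be an upper bound for all of them.

\emph{Step 1: a staircase from $J_h$ to $z_0I$.} The field $Dh\,f$ does not vanish on $\overline O$. We can therefore find finitely many smooth functions $\kappa_l\ge0$, with compact supports in $O$, such that $\sum_l\kappa_l\le1$ everywhere and $\sum_l\kappa_l=1$ on $K$, together with bases $\nu_{l1},\dots,\nu_{ln}$ of $\R^n$ such that
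\[
\nu_{lj}^TDh\,f\ne0\quad\text{on }\supp\kappa_l .
\]
Let $v_{l1},\dots,v_{ln}$ be the dual bases, so that $\sum_jv_{lj}\nu_{lj}^T=I$. Given an integer $r$, list the matrix functions
\[
r^{-1}\kappa_l(x)\big(J_h(x)-z_0I\big)v_{lj}\nu_{lj}^T
\]
over all pairs $(l,j)$, and repeat the whole list $r$ times. Call the resulting sequence $E_1,\dots,E_R$, and put $G_k=J_h-E_1-\dots-E_k$. After each complete list, $G_k(x)\in\Sigma(x)$. Also $G_R=z_0I$ on $K$. Fix $r$ so large that, for all $k$ and $x$,
\begin{equation}\label{eq:stair}
\dist\big(G_k(x),\Sigma(x)\big)\le\delta/4,\qquad\beta\norm{E_k(x)}\le\delta/4 .
\end{equation}
Set $\eta=\delta/(8R)$.

\emph{Step 2: descending the staircase on smaller and smaller sets.} For $k=0,\dots,R$ we construct a perturbation $h_k$ of $h$ in $O$, of arbitrarily small size, and pairwise disjoint closed sets $V_i^k\subset U_i$, increasing in $k$. With $V^k=\bigcup_iV_i^k$, they will satisfy
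\begin{align}
\norm{J_{h_k}(x)-G_k(x)}&\le2k\eta&&\text{for }x\notin V^k,\label{eq:S1}\\
\dist\big(J_{h_k}(x),\Sigma(x)\big)&\le\delta/2+2k\eta&&\text{for all }x.\label{eq:S2}
\end{align}
Start with $h_0=h$, $V_0^0=\R^n\setminus(U_1\cup\dots\cup U_p)$, and $V_i^0=\emptyset$ for $i\ge1$.

Suppose that stage $k-1$ is complete. The closure $F$ of $\R^n\setminus V^{k-1}$ is a compact subset of $K$, and by continuity (\ref{eq:S1}) at stage $k-1$ holds on $F$. Choose a smooth $\zeta:\R^n\to[0,1]$, equal to one on $F$, on whose support
\begin{equation}\label{eq:zeta}
\norm{J_{h_{k-1}}-G_{k-1}}<(2k-1)\eta .
\end{equation}
The open sets $U_i\setminus\bigcup_{j\ne i}V_j^{k-1}$ cover $\R^n$. Let $\sigma_0,\dots,\sigma_p$ be a smooth partition of unity subordinate to them. Write $E_k=e(x)\nu^T$, where $\nu=\nu_{lj}$ and $\supp e\subset\supp\kappa_l$, and define
\[
a(x,\theta)=\zeta(x)\Big(-1+\sum_{i=0}^p\sigma_i(x)b_i(\theta)\Big)e(x).
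\]
This function has mean zero in $\theta$, and $\norm{a\nu^T}\le\delta/4$ by (\ref{eq:stair}). Since $h_{k-1}$ is as $C^1$-close to $h$ as we wish, $\nu^TDh_{k-1}f\ne0$ on $\supp\kappa_l$. Apply Lemma \ref{lem:corr} to $h_{k-1}$ with error $\eta$, obtaining $h_k$ and $\vartheta$. Put
\[
V_i^k=V_i^{k-1}\cup\{x\in\supp\sigma_i:\ \vartheta(x)\in\supp b_i\}.
\]
These sets are closed and contained in the respective $U_i$. They are pairwise disjoint, because the supports of the $b_i$ are disjoint and $\supp\sigma_i$ misses $V_j^{k-1}$ for $j\ne i$.

If $x\notin V^k$, then $\zeta(x)=1$ and every product $\sigma_i(x)b_i(\vartheta(x))$ vanishes. Thus $a(x,\vartheta(x))\nu^T=-E_k(x)$, and (\ref{eq:S1}) follows. Where $\zeta\ne0$, inequality (\ref{eq:zeta}) gives $\norm{J_{h_k}-G_{k-1}}\le2k\eta+\delta/4$, and (\ref{eq:S2}) follows from (\ref{eq:stair}). Where $\zeta=0$, the Jacobian has changed by at most $\eta$, so (\ref{eq:S2}) holds there too.

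\emph{Step 3: choice of $\tau$.} Take $h'=h_R$. By (\ref{eq:S2}), for each $x$ the values $t\in[0,1]$ with $\norm{J_{h'}(x)-T_tJ_h(x)}<\delta$ form a nonempty interval. A value that works at $x$ also works near $x$. By (\ref{eq:S1}), the value $t=0$ works on a neighborhood $W$ of the closure $F$ of $\R^n\setminus V^R$. Cover $\R^n$ by $W$ and by open sets disjoint from $F$ on each of which a constant value works. A partition of unity then gives a smooth $\tau$ satisfying (\ref{eq:sep}), with $\supp\tau\subset V^R$. Let $\tau_i=\tau$ on $V_i^R$ and $\tau_i=0$ elsewhere. These functions are smooth, since the $V_i^R$ are closed and disjoint. \qed

\begin{prop}\label{prop:stage}
Let $1\le m\le n$, and let $\sK\subset\sS_m$ be compact and nonempty. There is a compact set $\sK'\subset\sS_{m-1}$, depending only on $\sK$, $m$ and $\Lambda$, with the following property.

Let $h$ be a chart and $C$ a compact set with $J_h(C)\subset\sK$. Let $O\supset C$ be bounded and open, with $f\ne0$ on $\overline O$, and let $\delta>0$. Then there is a perturbation $h'$ of $h$ in $O$, of arbitrarily small size, such that at every $x$ one of the following holds:
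\begin{enumerate}
\item[(i)] $J_{h'}(x)\in\sK'$;
\item[(ii)] $x\notin C$ and $\norm{J_{h'}(x)-T_tJ_h(x)}<\delta$ for some $t\in[0,1]$.
\end{enumerate}
\end{prop}

{\bf Proof.} For each $A\in\sK$, take $\nu_A$ and $a_A$ from Lemma \ref{lem:loop}. Since $\sS_{m-1}$ is open and invariant under every $T_t$, there is $r_A>0$ such that the compact set
\[
\sK_A=\big\{T_t\big(B+a_A(\theta)\nu^T\big):\ \norm{B-A}\le r_A,\ \abs{\nu-\nu_A}\le r_A,\ t,\theta\in[0,1]\big\}
\]
lies in $\sS_{m-1}$. Finitely many of the open balls $\{\norm{B-A}<r_A\}$ cover $\sK$. Let $\sK'$ be the closed $2\delta_0$-neighborhood of the union of the corresponding sets $\sK_A$, with $\delta_0>0$ so small that $\sK'\subset\sS_{m-1}$. Every $\sK_A$ contains $z_0I$.

Now let $h$, $C$, $O$ be given. We may assume $\delta\le\delta_0$. For a fixed $x\in C$, every ball in $\R^n$ contains a vector $\nu$ with $\nu^TDh(x)f(x)\ne0$. We can thus cover $C$ by open sets $U_1,\dots,U_p$ with closures in $O$, and choose centers $A_i$ from the finite family and vectors $\nu_i$ with $\abs{\nu_i-\nu_{A_i}}\le r_{A_i}$, so that
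\[
\norm{J_h-A_i}<r_{A_i},\qquad\nu_i^TDh\,f\ne0\qquad\text{on }\overline{U_i}.
\]
Put $U_0=\R^n\setminus C$ and apply Lemma \ref{lem:sep}. Then, for $i=1,\dots,p$, apply Lemma \ref{lem:corr} on $\supp\tau_i$, with direction $\nu_i$, function $\tau_i(x)a_{A_i}(\theta)$ and error $\delta$. The nonvanishing hypothesis persists if all sizes are small. Call the final chart $h'$.

The supports are disjoint. So on $\supp\tau_i$, for $i\ge1$, the matrix $J_{h'}$ is within $2\delta$ of
\[
T_{\tau_i}J_h+\tau_ia_{A_i}(\vartheta_i)\nu_i^T=T_{\tau_i}\big(J_h+a_{A_i}(\vartheta_i)\nu_i^T\big)\in\sK_{A_i},
\]
and (i) holds. On $\supp\tau_0$, (ii) holds by (\ref{eq:sep}). At all other points $J_{h'}$ is within $\delta$ of $z_0I$, and (i) holds. \qed

{\bf Proof (Theorem \ref{thm:flex}).} Choose a box $Q'$ containing $Q$ in its interior, and a compact set $\sK_n\subset\sS_n$ containing a neighborhood of $Df(Q')$. Proposition \ref{prop:stage} gives, in turn, compact sets $\sK_{n-1}\subset\sS_{n-1},\dots,\sK_0\subset\sH$. Let $\sK\subset\sH$ be a compact neighborhood of $\sK_0$.

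By mollification and a cutoff, it suffices to approximate fields $f$ that are smooth on $\R^n$ and satisfy $Df(Q')\subset\sK_n$. Adding a constant vector to $f$ and to its approximations changes neither the Jacobians nor the errors. So we may also assume that $f\ne0$ on the closure of a bounded open neighborhood $O$ of $Q'$.

Start from the identity and apply Proposition \ref{prop:stage} for $m=n,\dots,1$, with $C=Q'$. We obtain a chart $h$, arbitrarily $C^1$-close to the identity, with $J_h(Q')\subset\sK_0$. Then $h^{-1}(Q)\subset Q'$. The smooth field $g=h_*f$ is arbitrarily close to $f$ on $Q$, and $Dg(Q)\subset\sK_0$.

Finally, divide $Q$ into small congruent boxes, divide each of them into the $n!$ standard simplices, and interpolate $g$ affinely at the vertices. On each simplex, the columns of the resulting matrix are difference quotients of $g$ along edges parallel to the axes. As the mesh tends to zero, the interpolant tends uniformly to $g$ and its matrices tend uniformly to $Dg$. They eventually lie in $\sK$. \qed

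{\bf Proof (Theorem \ref{thm:main}).} Each of (b) and (c) implies (d). Under (d), Theorem \ref{thm:rigid} and Lemma \ref{lem:hull} give (a) in the interior of $Q$, and hence on $Q$ by continuity.

Assume (a). For $\varepsilon>0$, the Jacobian of $f(x)-\varepsilon x$ has characteristic polynomial $\chi_{Df(x)}(s+\varepsilon)$, whose coefficients are all positive. By Lemma \ref{lem:hull}, Theorem \ref{thm:flex} applies to this field with $\Lambda=\Lambda_\alpha$. Letting $\varepsilon\to0$ proves (b) and (c), with eigenvalues in $\Lambda_\alpha$. If the $a_j$ are already positive, Theorem \ref{thm:flex} applies to $f$ itself and gives the last assertion. \qed

\subsection*{Remarks}
\begin{itemize}
\item By Gronwall's inequality, the trajectories of $\dot x=f(x)+u(t)$ are approximated along with $f$. The approximation holds on bounded time intervals, while the trajectories remain in $Q$, uniformly in the input $u$.

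\item Continuity of the matching is what preserves all $n$ signs. If jumps are allowed, every continuous field can be approximated by using the mode $f(x_i)-(x-x_i)$ on a small cell around $x_i$.

\item Fast time-dependent switching between Hurwitz linear modes approximates their convex combinations, which preserve only the sign of the trace. Indeed, a matrix with negative trace is orthogonally similar to one with constant negative diagonal. The latter is the mean of an upper and a lower triangular Hurwitz matrix.
\end{itemize}

\section{Conjugacy to Markus--Yamabe Systems}

The construction above changes coordinates and leaves the flow otherwise untouched. If no correction is needed at the equilibria, it can be carried out on the whole space.

\begin{thm}\label{thm:conj}
Let $\Lambda$ be a region, and let $f$ be a smooth field on $\R^n$. Suppose that $Df(x)\in\sS_\Lambda$ for every $x$, and that $Df(x)\in\sH_\Lambda$ whenever $f(x)=0$. Let $W$ be an open set containing $\{x:Df(x)\notin\sH_\Lambda\}$, and let $\varepsilon>0$. Then there is a smooth diffeomorphism $h$ of $\R^n$, equal to the identity outside $W$ and with $\norm{h-\mathrm{id}}_{C^1}<\varepsilon$, such that $D(h_*f)\in\sH_\Lambda$ everywhere.

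In particular, if $a_1,\dots,a_n>0$ on $\R^n$ and $Df$ is Hurwitz at the equilibria, then $f$ is smoothly conjugate to a field whose Jacobian is Hurwitz at every point.
\end{thm}

{\bf Proof.} Assume $\varepsilon<1/2$. Removing the equilibria from $W$, we may assume $f\ne0$ on $W$. Suppose that $h$ is a chart which equals the identity outside a closed subset of $W$, and that $J_h\in\sS_m$ everywhere, with $m\ge1$. We show that an arbitrarily $C^1$-small change of $h$ gives a chart with the same properties for $m-1$. Starting from the identity and $m=n$, this proves the theorem in $n$ steps.

Let $B_j$ be the closed ball of radius $j$ centered at the origin, and let $B_0=\emptyset$. Starting from $h_0=h$, we construct charts $h_j$ with $J_{h_j}\in\sS_m$ everywhere and $J_{h_j}\in\sS_{m-1}$ on $B_j$. Each $h_j$ will be a perturbation of $h_{j-1}$ in $W\setminus B_{j-1}$.

Outside $W$ we have $J_{h_{j-1}}=Df\in\sH$. Hence
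\[
Z_j=\{x\in B_j:\ J_{h_{j-1}}(x)\notin\sS_{m-1}\}
\]
is a compact subset of $W\setminus B_{j-1}$. If it is empty, take $h_j=h_{j-1}$. Otherwise, choose a compact neighborhood $C$ of $Z_j$ and a bounded open $O\supset C$ with $\overline O\subset W\setminus B_{j-1}$.

Consider the matrices $T_tJ_{h_{j-1}}(x)$ with $t\in[0,1]$. Those with $x\in\overline O$ form a compact subset of $\sS_m$. Those with $x\in B_j\setminus\operatorname{int}C$ form a compact subset of $\sS_{m-1}$. Choose $\delta$ so small that the $\delta$-neighborhoods of these two sets lie in $\sS_m$ and $\sS_{m-1}$, respectively. Proposition \ref{prop:stage}, with $\sK=J_{h_{j-1}}(C)$, gives the required $h_j$.

Choose the sizes of the perturbations to have an arbitrarily small sum. On each bounded set the sequence $h_j$ is eventually constant, so its limit is a smooth chart. The union of the supports is locally finite, and hence is a closed subset of $W$. The limit has the required properties. The last assertion follows from Lemma \ref{lem:hull}. \qed

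The hypotheses are sharp up to the strictness of the inequalities. Eigenvalues at an equilibrium are invariant under conjugacy. Moreover, if $h_k\to\mathrm{id}$ in $C^1$, then $(h_k)_*f\to f$ locally uniformly. So if all the $(h_k)_*f$ have Hurwitz Jacobians, Theorem \ref{thm:rigid} forces $a_1,\dots,a_n\ge0$.

Taking $\Lambda=\{\operatorname{Re}z<-c\}$ gives a version with a stability margin. Its hypotheses are that $\chi_{Df(x)}(s-c)$ has positive coefficients everywhere and that the eigenvalues at the equilibria have real part less than $-c$.

\section{Applications}

\subsection{Instabilities produced by stable modes}

The next result identifies the eigenvalues that a system with Hurwitz Jacobians can exhibit at large scales. Arguments are taken in $(-\pi,\pi]$.

\begin{cor}\label{cor:sector}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] Let $f$ be locally Lipschitz on $\R^n$, with Hurwitz Jacobian almost everywhere, and suppose that $f(x)=Ax+o(\abs x)$ as $\abs x\to\infty$. Then every nonzero eigenvalue $\lambda$ of $A$ satisfies $\abs{\arg\lambda}\ge\pi/n$.
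\item[(ii)] Every $\lambda\ne0$ with $\abs{\arg\lambda}>\pi/n$ is an eigenvalue of a matrix $A$ for which there is a smooth field $f$, with $f(x)-Ax$ bounded, whose Jacobians lie in a compact set of Hurwitz matrices.
\end{enumerate}
\end{cor}

{\bf Proof.} In (i), the fields $f(kx)/k$ converge locally uniformly to $Ax$. By Theorem \ref{thm:rigid}, $\chi_A$ has nonnegative coefficients. It therefore has no positive root. If $0<\abs{\arg\lambda}<\pi/n$, the imaginary parts of $\lambda,\dots,\lambda^n$ have the same strict sign, so $\chi_A(\lambda)\ne0$.

In (ii), $\lambda$ is a root of a monic polynomial of degree $n$ with positive coefficients. This is clear for negative $\lambda$. Otherwise $1,\lambda,\dots,\lambda^n$ lie in no closed half-plane bounded by a line through the origin, so some strictly positive combination of them vanishes. Let $A$ be the companion matrix of this polynomial. For the left half-plane, $A\in\sS_1$. With $a$ and $\nu$ from Lemma \ref{lem:loop}, take $f(x)=Ax+\int_0^{\nu^Tx}a(\theta)\,d\theta$. \qed

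Eigenvalues with positive real part occur exactly when $n\ge3$. In that case an open set of trajectories of the field in (ii) grows exponentially. To see this, let $\ell$ be a left eigenvector for $\lambda$. The quantity $z=\ell^Tx$ satisfies $\dot z=\lambda z+O(1)$, and so grows exponentially when $\abs{z(0)}$ is large.

\subsection{Discrete-time systems}

\begin{cor}
Let $F$ be a $C^1$ map from a neighborhood of a box $Q\subset\R^n$ to $\R^n$. Then $F$ is a uniform limit on $Q$ of continuous matchings whose modes have spectral radius less than one if and only if, for every $x\in Q$,
\[
\chi_{DF(x)}(z)\in\conv\{(z-1)^k(z+1)^{n-k}:\ 0\le k\le n\}.
\]
For $n\ge2$, the largest spectral radius of the Jacobian of such a limit is $\cot(\pi/2n)$.
\end{cor}

{\bf Proof.} Let $\Lambda$ be the unit disc. By a theorem of Fam and Meditch \cite{FM}, the closed convex hull of $\sP_\Lambda$ is the displayed simplex. Necessity follows from Theorem \ref{thm:rigid}. Conversely, for $0<t<1$, multiplying all roots by $t$ is an affine operation that sends the vertices of the simplex into $\sP_\Lambda$. So Theorem \ref{thm:flex} applies to $tF$, and we let $t\to1$.

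Let $z\ne\pm1$ be a root of a polynomial in the simplex. Then $w=(z-1)/(z+1)$ is a nonzero root of a nonzero polynomial of degree at most $n$ with nonnegative coefficients. As in Corollary \ref{cor:sector}, $\abs{\arg w}\ge\pi/n$. For $n\ge2$ this gives
\[
\abs z^2=\frac{\abs{1+w}^2}{\abs{1-w}^2}\le\frac{1+\cos(\pi/n)}{1-\cos(\pi/n)}=\cot^2\frac{\pi}{2n}.
\]
Equality is attained by a linear map with characteristic polynomial $\frac12\big[(z-1)^n+(z+1)^n\big]$. \qed

\subsection{Biochemical feedback loops}

Consider a cyclic network of Goodwin type,
\[
\dot x_1=g(x_n)-d_1x_1,\qquad\dot x_i=k_ix_{i-1}-d_ix_i\quad(2\le i\le n),
\]
where $d_i,k_i>0$ and $g$ is $C^1$ and nonincreasing. The characteristic polynomial of its Jacobian is
\[
\prod_{i=1}^n(s+d_i)-g'(x_n)\prod_{i=2}^nk_i ,
\]
which has positive coefficients whatever the feedback gain. By Theorem \ref{thm:main}, on every box the network is a uniform limit of continuous matchings of contracting modes. This includes the parameter values at which it oscillates. A piecewise affine model can therefore fit such a network to any uniform accuracy while all its modes are contracting.

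\subsection{An explicit example}

The mechanism can be seen in the system
\[
\dot x_1=x_2-\phi(x_1),\qquad\dot x_2=x_3-\phi(x_1),\qquad\dot x_3=-\psi(x_1),
\]
where $\phi(0)=\psi(0)=0$, $\phi'=q$ and $\psi'=q^2-\frac14$, and $q$ is a periodic function with values in $[1,3]$ and mean $2$. The Jacobian has characteristic polynomial
\[
s^3+qs^2+qs+q^2-\tfrac14 ,
\]
which is Hurwitz because $q\cdot q>q^2-\frac14>0$.

The field differs by a bounded term from a linear field with characteristic polynomial $s^3+2s^2+2s+\overline{q^2}-\frac14$, where the bar denotes the mean. This polynomial has positive coefficients, as Theorem \ref{thm:rigid} predicts, but it is unstable when $\overline{q^2}>17/4$. The choice $q(y)=2+\cos y$ has $\overline{q^2}=9/2$ and gives an analytic system. A square wave with values $1$ and $3$ has $\overline{q^2}=5$ and gives a continuous piecewise affine system with two Hurwitz matrices on alternating slabs. In both cases an open set of trajectories escapes exponentially.

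\section{Conclusions}

We have characterized the autonomous $C^1$ fields on a box that are uniform limits of continuous matchings of contracting modes. They are the fields whose Jacobians have characteristic polynomials with nonnegative coefficients. For smooth fields with positive coefficients and Hurwitz Jacobians at the equilibria, the Markus--Yamabe hypothesis can be achieved exactly, by a change of coordinates close to the identity.

In dimension at least three, these results show how much rests on the common measure in Theorem \ref{thm:DLR}. Without it, the modes can be uniformly contracting and strongly damped while their matching approximates an unstable linear system.

Our construction uses oscillations on many scales, and we have not estimated the number of cells it needs. It would be useful to know the least number required for a given accuracy, and to extend the characterization to limits that are only Lipschitz.

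\end{document}
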